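\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{A short proof of the dependent Lindeberg\\ central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dependent Lindeberg central limit theorem of Bardet, Doukhan, Lang and
Ragache is derived, under both of its dependence hypotheses at once, from one
telescoping sum and one scalar remainder estimate. No auxiliary random variable
is introduced and the independent case is not used. The same lemma gives the
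theorem under the classical Lindeberg condition, and hence a central limit
theorem for subsampled weakly dependent processes with only two moments.
\end{abstract}

\section{Introduction}

This paper is concerned with the central limit theorem (C.L.T.) for a sum
$S_k=X_1+\cdots+X_k$ of small, centered, dependent random vectors. Theorem~1 of
Bardet, Doukhan, Lang and Ragache (2008) reduces it to a moment condition and a
covariance condition. The latter comes in two versions, one written with
derivatives of smooth test functions and the other with complex exponentials.
The result is a convenient tool for the weakly dependent processes of Doukhan
and Louhichi (1999); see Doukhan and Neumann (2008) for a survey and Lunde
(2019) for a statistical application. We know of two earlier routes to it.

The first is Lindeberg's replacement method, used by Bardet {\it et al.}\ and
extended to random fields by G\'omez-Garc\'ia (2020). Each $X_j$ is exchanged
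for an independent copy, and the copy for a Gaussian vector. This takes three
lemmas (independent case, smooth functions, exponentials), two auxiliary
sequences, Taylor expansions in $\R^d$ and a comparison of Gaussian moments.

The second is the factorization familiar from mixing and association (see
Volkonskii and Rozanov, 1959, Newman, 1980, or Withers, 1981). A telescoping sum
compares the characteristic function of $S_k$ with the product of those of the
$X_j$, and the C.L.T.\ for independent arrays is then quoted. Written in full,
this route contains the proof of that theorem, with a further telescoping sum
and a bound on the largest variance (Feller, 1971, Section~XV.6). It treats the
exponential version only; the smooth version needs an additional expansion.

Here we do not pass through independent summands. If $\xi=\langle t,X_j\rangle$
has variance $v$, we write
\[
e^{i\xi}-e^{-v/2}=i\xi-\tfrac12(\xi^2-v)+R,
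\]
and Jensen's inequality bounds $\E|R|$ with no smallness assumption on $v$.
Multiply this identity by the exponential of the past sum and take
expectations. Up to an error $\E|R|$, the left side gives the covariance of the
exponential version and the right side gives the two covariances of the smooth
version. A single telescoping sum then proves both.

The ingredients are classical, and only their arrangement is claimed here. The
direct comparison with $e^{-v/2}$ is that of Feller's proof. The Gaussian
weights in our telescoping sum occur in Lemma~3 of Bardet {\it et al.}\ (in its
proof) and, in conditional form, in proofs of the martingale C.L.T.\ (Brown,
1971). The only limit theorem we quote is L\'evy's continuity theorem: random
vectors in $\R^d$ converge in distribution to $N$ if and only if their
characteristic functions converge pointwise to that of $N$ (Billingsley, 1995,
Section~29).

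Section~\ref{method} states the lemma and deduces the theorem, and
Section~\ref{appli} gives an application. The remaining proofs are in
Section~\ref{proofs}. Only the first of them is needed for the theorem.

\section{Lindeberg theorem without replacement}\label{method}

Let $X_1,\ldots,X_k$ be centered, square integrable random vectors in the
Euclidean space $\R^d$. Put
\[
W_j=X_1+\cdots+X_{j-1}\quad(W_1=0),\qquad S_k=\sum_{j=1}^kX_j,\qquad
\Sigma_k=\sum_{j=1}^k\cov(X_j).
\]
As in Bardet {\it et al.}, the covariance of complex variables is bilinear:
$\cov(U,V)=\E(UV)-\E U\,\E V$. Let ${\cal C}_b^3$ be the space of functions
$\R^d\to\R$ whose partial derivatives of orders $0$ to $3$ are continuous and
bounded. For $f$ with real and imaginary parts in ${\cal C}_b^3$, and for
$e_t(x)=e^{i\langle t,x\rangle}$ with $t\in\R^d$, dependence is measured by
\begin{align*}
T_1(k,f)&=\sum_{j=1}^k\Big|\sum_{a=1}^d
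  \cov\big(\partial_af(W_j),X_j^{(a)}\big)\Big|,\\
T_2(k,f)&=\sum_{j=1}^k\Big|\sum_{a,b=1}^d
  \cov\big(\partial_a\partial_bf(W_j),X_j^{(a)}X_j^{(b)}\big)\Big|,\\
T(k,t)&=\sum_{j=1}^k\big|\cov\big(e_t(W_j),e_t(X_j)\big)\big|,
\end{align*}
where $X_j^{(a)}$ is the $a$-th coordinate of $X_j$. The size of the summands is
measured by
\[
L(k,t)=\sum_{j=1}^k\E\big(|\langle t,X_j\rangle|^2\wedge
|\langle t,X_j\rangle|^3\big).
\]

\begin{lemma}[Both versions at once]\label{lem}
For every $t\in\R^d$,
\[
\Big|\E e^{i\langle t,S_k\rangle}-e^{-\langle t,\Sigma_kt\rangle/2}\Big|
\le\min\Big\{T(k,t),\ T_1(k,e_t)+\tfrac12T_2(k,e_t)\Big\}+\tfrac32L(k,t).
\]
\end{lemma}

Consider now a triangular array $(X_{j,k})_{1\le j\le k}$ of centered random
vectors. All the quantities above are computed from its $k$-th row.

\medskip\noindent{\bf Assumption $H_\delta$:} For some $\delta\in(0,1]$, the sums
$A_k=\sum_{j=1}^k\E\|X_{j,k}\|^{2+\delta}$ are finite.

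\begin{theorem}[Bardet, Doukhan, Lang and Ragache]\label{thm}
Suppose that $H_\delta$ holds, that $A_k\to0$ and that $\Sigma_k\to\Sigma$, where
$\Sigma$ may be singular. Suppose also that either
\begin{itemize}
\item[(i)] $T_1(k,f)\to0$ and $T_2(k,f)\to0$ for every $f\in{\cal C}_b^3$, or
\item[(ii)] $T(k,t)\to0$ for every $t\in\R^d$.
\end{itemize}
Then $S_k$ converges in distribution to ${\cal N}_d(0,\Sigma)$ as $k\to\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix $t$. Since $x^2\wedge|x|^3\le|x|^{2+\delta}$, we have
$L(k,t)\le\|t\|^{2+\delta}A_k\to0$. The minimum in Lemma~\ref{lem} tends to $0$
under (ii), and also under (i), applied to the real and imaginary parts of
$e_t$. Hence $\E e^{i\langle t,S_k\rangle}\to e^{-\langle t,\Sigma t\rangle/2}$,
and L\'evy's theorem concludes.
\end{proof}

The bound $L(k,t)\le\|t\|^{2+\delta}A_k$ also shows that Lemma~\ref{lem}
contains Lemma~3 of Bardet {\it et al.}, with the constant $3/2$ in place
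of $3$.

\begin{remark}\label{rem:lind}
Assumption $H_\delta$ and $A_k\to0$ may be replaced by the classical Lindeberg
condition
\[
B_k(\varepsilon)=\sum_{j=1}^k\E\big(\|X_{j,k}\|^2
\mathbf 1_{\{\|X_{j,k}\|>\varepsilon\}}\big)\to0
\quad\mbox{for every }\varepsilon>0.
\]
Indeed $L(k,t)\le\|t\|^2B_k(\varepsilon)+\varepsilon\|t\|\langle
t,\Sigma_kt\rangle$, so that again $L(k,t)\to0$. For cluster functionals,
version (ii) is stated under this condition by G\'omez-Garc\'ia (2020,
Theorem~3).
\end{remark}

\begin{remark}\label{rem:compare}
One always has $T(k,t)\le T_1(k,e_t)+\frac12T_2(k,e_t)+3L(k,t)$. In
Theorem~\ref{thm}, hypothesis (i) therefore implies hypothesis (ii).
\end{remark}

\begin{remark}\label{rem:smooth}
Hypothesis (i) has a second reading, and Theorem~\ref{thm} holds for it too.
Our $T_1$ and $T_2$ are those in the statement of Lemma~2 of Bardet
{\it et al.}\ (arXiv version). The proof of that lemma has instead, in the
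$j$-th term, the smoothed function $f_j(x)=\E f(x+G_j)$, where $G_j$ is centered
Gaussian with covariance $\sum_{l>j}\cov(X_l)$. The two readings differ for a
general $f$, but they are equivalent for the sines and cosines that we use.
\end{remark}

\section{Application under weak dependence}\label{appli}

We recall two conditions from the framework of Doukhan and Louhichi (1999), in
the form used by Bardet {\it et al.} Lipschitz constants on $(\R^d)^u$ refer to
the norm $\|x_1\|+\cdots+\|x_u\|$.

\begin{definition}
A process $(X_n)_{n\in\Z}$ is $\theta$-weakly dependent, respectively
$\lambda$-weakly dependent, if for some sequence $\theta_r\to0$, respectively
$\lambda_r\to0$, the quantity
$|\cov(g(X_{i_1},\ldots,X_{i_u}),h(X_{j_1},\ldots,X_{j_v}))|$ is at most
\[
v\,(\Lip h)\,\theta_r,\qquad\mbox{respectively}\qquad
(uv\Lip g\,\Lip h+u\Lip g+v\Lip h)\,\lambda_r,
\]
whenever $i_1\le\cdots\le i_u<i_u+r\le j_1\le\cdots\le j_v$ and $g,h$ are real
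Lipschitz functions bounded by $1$.
\end{definition}

The next statement is the subsampling C.L.T.\ of Bardet {\it et al.}\
(Proposition~4.1), without its moment of order $2+\delta$.

\begin{prop}\label{sub}
Let $(X_n)_{n\in\Z}$ be stationary and centered, with $\E\|X_0\|^2<\infty$. Let
$m_n$ be positive integers such that $k_n=[n/m_n]\to\infty$. Suppose that the
process is $\theta$-weakly dependent with $k_n^{1/2}\theta_{m_n}\to0$, or
$\lambda$-weakly dependent with $k_n^{3/2}\lambda_{m_n}\to0$. Then
$k_n^{-1/2}\sum_{j=1}^{k_n}X_{jm_n}$ converges in distribution to
${\cal N}_d(0,\cov(X_0))$.
\end{prop}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma \ref{lem}]
Set $\xi_j=\langle t,X_j\rangle$, $v_j=\E\xi_j^2$ and, for $0\le j\le k$,
\[
Z_j=e^{i(\xi_1+\cdots+\xi_j)},\qquad w_j=e^{-(v_{j+1}+\cdots+v_k)/2}\le1,
\]
so that $Z_0=w_k=1$. Summing the increments of $w_j\E Z_j$ gives
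\begin{equation}\label{tel}
\E e^{i\langle t,S_k\rangle}-e^{-\langle t,\Sigma_kt\rangle/2}
=\sum_{j=1}^kw_jD_j,\qquad
D_j=\E\big[Z_{j-1}\big(e^{i\xi_j}-e^{-v_j/2}\big)\big].
\end{equation}
With $r(x)=e^{ix}-1-ix+x^2/2$ and $q(y)=e^{-y/2}-1+y/2$, we have identically
\begin{equation}\label{exp}
e^{i\xi_j}-e^{-v_j/2}=i\xi_j-\tfrac12(\xi_j^2-v_j)+R_j,\qquad
R_j=r(\xi_j)-q(v_j).
\end{equation}
By Taylor's formula, $|r(x)|\le x^2\wedge\frac{|x|^3}6$ and
$0\le q(x^2)\le\frac{x^2}2\wedge\frac{x^4}8$. As $q$ is convex,
$q(v_j)\le\E q(\xi_j^2)$. Distinguishing $|\xi_j|\le1$ from $|\xi_j|>1$, we get
\begin{equation}\label{rest}
\E|R_j|\le\E\big(|r(\xi_j)|+q(\xi_j^2)\big)
\le\tfrac32\,\E\big(\xi_j^2\wedge|\xi_j|^3\big).
\end{equation}
The variables $\xi_j$ and $\xi_j^2-v_j$ are centered, so both sides of
(\ref{exp}) have mean $\E R_j$. Computing $D_j$ with the left side, and then
with the right side, yields
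\begin{align}
D_j&=\cov(Z_{j-1},e^{i\xi_j})+\E Z_{j-1}\,\E R_j,\label{left}\\
D_j&=i\cov(Z_{j-1},\xi_j)-\tfrac12\cov(Z_{j-1},\xi_j^2)
+\E(Z_{j-1}R_j).\label{right}
\end{align}
In each line the last term has modulus at most $\E|R_j|$. Since
$Z_{j-1}=e_t(W_j)$ and $\partial_ae_t=it_ae_t$, the moduli of the three
covariances are the $j$-th terms of $T(k,t)$, $T_1(k,e_t)$ and $T_2(k,e_t)$.
Insert (\ref{left}) or (\ref{right}) in (\ref{tel}) and apply (\ref{rest}).
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:compare}]
Equating (\ref{left}) and (\ref{right}) gives
\[
|\cov(Z_{j-1},e^{i\xi_j})|\le|\cov(Z_{j-1},\xi_j)|
+\tfrac12|\cov(Z_{j-1},\xi_j^2)|+2\E|R_j|.
\]
Sum over $j$ and apply (\ref{rest}).
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:smooth}]
If $f$ is $\cos\langle t,\cdot\rangle$ or $\sin\langle t,\cdot\rangle$, then
$f_j=w_jf$. Smoothing thus multiplies the $j$-th terms of $T_1$ and $T_2$ by
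$w_j\in[e^{-\langle t,\Sigma_kt\rangle/2},1]$. Since $\Sigma_k$ converges, these
factors stay bounded away from $0$. The smoothed sums therefore tend to $0$ if
and only if the original sums do.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sub}]
Fix $t$ and apply Lemma~\ref{lem} to the vectors $k_n^{-1/2}X_{jm_n}$,
$1\le j\le k_n$, whose covariance matrices add up to $\cov(X_0)$. With
$\xi=\langle t,X_0\rangle$, dominated convergence gives
\[
L(k_n,t)=\E\big[\xi^2\big(1\wedge k_n^{-1/2}|\xi|\big)\big]\to0.
\]
The first term of $T(k_n,t)$ is zero. For $j\ge2$, taking real and imaginary
parts splits the $j$-th covariance into four real ones, with $u=j-1$, $v=1$ and
lag $m_n$. The functions involved are bounded by $1$ and have Lipschitz
constants at most $\|t\|k_n^{-1/2}$. According to the case,
\[
T(k_n,t)\le4\|t\|k_n^{1/2}\theta_{m_n}\qquad\mbox{or}\qquad
T(k_n,t)\le4\big(\|t\|^2k_n+\|t\|k_n^{3/2}\big)\lambda_{m_n}.
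\]
Thus $T(k_n,t)\to0$, and L\'evy's theorem concludes.
\end{proof}

\end{document}
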